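# Discrete-time Indirect Adaptive Control with Trajectory-Independent Error Bounds: Concurrent Learning from a Logarithmic Number of Lagged Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concurrent learning replaces persistent excitation by recorded data. For the published recording rules, either the error bound under disturbances or the memory depends on the trajectory, or the memory is exponential in the system order. We remove this dependence for regressors built from the current values and $n$ lags of $m$ measured signals; ARX models have $m=2$. Let $d=m(n+1)$. We give a deterministic rule, in exact arithmetic, that holds $d^{O(m)}+O(d^2\log k)$ samples at step $k$. Every discarded sample is a linear combination of the held ones, with coefficients of absolute sum $O(d^4)$. Nothing is assumed about the size, growth or conditioning of the signals. For a constant parameter and a disturbance with an unknown bound, the parameter error is then within a factor $O(d^4)$ of the worst-case bound available from the complete record. If the plant also satisfies a linear-growth minimum-phase condition and has a known lower bound on the magnitude of its input gain, the associated adaptive controller keeps the input and output bounded. Its ultimate tracking bound is independent of the parameters, the initial state and the bounded target trajectory. The lag structure and a polynomial dependence on the order are both necessary for a history stack of this size.

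## 1 Introduction

Classical adaptive laws identify a plant only under persistent excitation (PE), which most target trajectories do not provide. Concurrent learning (CL) instead stores informative samples in a history stack and reuses them [1,2]. Without disturbances, any stack of full rank determines the parameters. With bounded disturbances, the error depends on which samples were kept [3]. The difficulty is that a sample that looks redundant now may be the only informative one later.

Directional forgetting [4,5] was brought to this problem by Tsuruhara and Ito [6]. They sought a non-increasing error bound that is independent of the system order and of the target trajectory, with no PE and no knowledge of the disturbance. Their Lemma 1 bounds a rank-one matrix from below by a positive multiple of the identity, which is impossible with two or more parameters. The question therefore remains open. A recent analysis of directional forgetting under disturbances assumes PE on a fixed subspace [7].

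The strongest recording rules that we know of come from streaming geometry. For samples in $\mathbb R^d$, kernel methods work on every trajectory but need memory exponential in $d$ [8]. Woodruff and Yasuda [9] hold $O(d\log(k\kappa))$ samples and lose a factor $O(\sqrt{d\log(k\kappa)})$, where $\kappa$ is an online condition number of the data. Makarychev, Manoj and Ovsiankin [10] obtain related bounds in terms of an aspect ratio. Both works remove this quantity for bounded integer data. For real signals it depends on the trajectory: $\log\kappa$ can be arbitrarily large at a fixed step, and it grows linearly during an exponential transient.

This paper uses a property that these rules ignore: consecutive regressors of a dynamical system are shifts of one another. We run ordinary exponential forgetting with the factors $1,\frac12,\frac14,\ldots$ and record the sinusoids that the resulting information matrices dominate. Apart from the two ends of the record, nothing else has to be remembered. Spectral lines are known to characterize PE for stationary signals [11]. Here they control the worst-case information in an arbitrary finite record.

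The contributions are as follows.

1) For lagged samples, we construct a stack of size $d^{O(m)}+O(d^2\log k)$ that loses only a factor $O(d^4)$ on every trajectory and at every step (Theorem 1). For fixed $m$, this is, to our knowledge, the first rule with polynomial loss and with memory polynomial in $d$ and $\log k$ that has no condition number in either bound.

2) We derive a non-increasing parameter error bound and, under Assumptions 1–4 below, a trajectory-independent ultimate tracking bound (Theorem 2).

The stack is not of fixed size, and the exponents are too large for direct practical use. The result identifies what a recording rule can guarantee.

Section 2 formulates the problem and Section 3 gives the algorithms. Section 4 contains the proofs. Section 5 examines the limits of the result, and Section 6 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Preliminaries

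The letter $C$ denotes absolute constants, which may change between occurrences. A *dyadic* number is one of $1,2,4,\ldots$. The symbol $z$ denotes both a complex variable and the unit delay. For a scalar or vector sequence $x$, put
$$\|x\|_{t,L}=\Big(\frac1L\sum_{j=t-L+1}^{t}\|x(j)\|^2\Big)^{1/2}.$$
For $S\subset\mathbb C^d$, $\operatorname{aco}S$ is the set of combinations of elements of $S$ whose complex coefficients have absolute sum at most one. The gauge of a compact absolutely convex set $K$ is $\|\cdot\|_K$; it is infinite outside the span of $K$.

Let $m,n\ge1$ and $d=m(n+1)$. Given any $\xi(k)\in\mathbb R^m$, $k\ge-n$, the *lagged samples* are
$$\psi(k)=V(z)\xi(k)\in\mathbb R^d,\qquad V(z)=[I_m,\ zI_m,\ \ldots,\ z^nI_m]^T,\qquad k\ge0. \tag{1}$$

**Definition 1.** A *history stack* is a causally chosen sequence of index sets with $Z(-1)=\emptyset$ and $Z(k)\subset Z(k-1)\cup\{k\}$. It has *loss* at most $\Gamma$ if, for all $k\ge 0$ and $a\in\mathbb R^d$,
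$$\max_{0\le j\le k}|a^T\psi(j)|\le\Gamma\max_{j\in Z(k)}|a^T\psi(j)|. \tag{2}$$

By convex separation, (2) says that every past sample is a combination of the held ones with coefficients of absolute sum at most $\Gamma$.

**Definition 2.** A *spectral line* is a vector $V(z)c$ with $|z|=1$ and $c\in\mathbb C^m$. For a real matrix $H\succeq0$, let $\mathcal A(H)$ be the compact set of spectral lines $x$ with $xx^*\preceq H$, and put
$$\Lambda_H(a)=\max_{x\in\mathcal A(H)}|a^Tx|.$$

**Definition 3.** An *exponential sum of order $D$* is a sequence $E:\mathbb Z\to\mathbb C$ with $\prod_{l=1}^D(1-\lambda_lz)E=0$ for some nonzero complex numbers $\lambda_l$, called its *modes*.

The difference of two such sequences has order $2D$.

### 2.2 Problem Formulation

As in [6], the plant is
$$y(k+1)=f(k)+g(k)u(k)+w(k)=\theta^T\phi(k)+w(k). \tag{3}$$
Here $f=\theta_f^T\phi_f$, $g=\theta_g^T\phi_g$ and $\phi=[\phi_f^T,\ \phi_g^Tu]^T$. The constant vector $\theta=[\theta_f^T,\theta_g^T]^T$ is unknown. The vectors $\phi_f(k)$ and $\phi_g(k)$ are measured before $u(k)$ is chosen.

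**Assumption 1.** There is a signal $\xi(k)\in\mathbb R^m$, available at step $k+1$, such that $y(k+1)$ and the entries of $\phi(k)$ are fixed entries of $\psi(k)$.

**Assumption 2.** $|w(k)|\le W$ for all $k$, where $W$ is unknown.

**Assumption 3.** $|g(k)|\ge\underline g$ for all $k$, where $\underline g>0$ is known. The sign of $g(k)$ is unknown.

**Assumption 4.** For some unknown $c_1,c_2$, we have $\|\phi(k)\|\le c_1+c_2\max_{0\le j\le k+1}|y(j)|$ for all $k$.

**Remark 1.** An ARX model of order $n$ satisfies Assumption 1 with $\xi(k)=[y(k+1),u(k)]^T$. Each nonlinear feature, together with all its lags, adds one component to $\xi$. The example in [6] has $m=3$. Assumption 4 is the linear boundedness condition of [12]. It holds for minimum-phase ARX plants and for that example, and it is used only for closed-loop boundedness and tracking.

The excitation accumulated before step $k$ is measured by the non-decreasing quantity
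$$\sigma(k)=\min_{\|v\|=1}\ \max_{0\le j<k}|v^T\phi(j)|.$$
If $\sum\phi\phi^T\succeq\alpha I$ over some $T$ steps, then $\sigma(k)\ge\sqrt{\alpha/T}$ at all later steps.

The natural benchmark for the parameter error is $W/\sigma(k)$. Indeed, let $v$ attain the minimum. A disturbance-free record of $\theta$ is also explained by both $\theta\pm Wv/\sigma(k)$ with disturbances bounded by $W$. Unless prior information excludes one of them, even the complete record cannot guarantee a smaller error. Our aim is to approach this benchmark with a small stack.

## 3 Proposed Methods

### 3.1 Concurrent learning estimation

For $\ell=0,1,\ldots$, set $\Omega_\ell(-1)=0$ and
$$\Omega_\ell(k)=(1-\mu_\ell(k))\Omega_\ell(k-1)+\mu_\ell(k)\psi(k)\psi^T(k),\qquad \mu_\ell(k)=\max\Big\{2^{-\ell},\frac1{k+1}\Big\}. \tag{4}$$
For $2^\ell\ge k+1$, these matrices all equal the plain average. Hence only $\ell\le\lceil\log_2(k+1)\rceil$ is stored, and a new level starts as a copy of that average. We also keep the initial averages $\Omega_\ell(2^\ell-1)$ for $2^\ell\le k+1$. Together these are the *stored matrices*. There are at most $2\log_2(k+1)+3$ of them.

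Spectral lines are kept in first-in first-out queues $Q_0,Q_1,\ldots$, which are initially empty. Let $r$ be the least positive integer with $2^r>(1+32r^2)^{2d}$, and put
$$\gamma=\frac1{2r},\qquad P(\delta)=\Big\lfloor\Big(1+\frac{32d^{7/2}}{\delta}\Big)\Big(1+\frac{4\sqrt d}{\delta}\Big)^{2m}\Big\rfloor,\qquad P=P\Big(\frac{\gamma}{4r}\Big).$$
Then $r=O(d\log d)$ and $rP=d^{O(m)}$. Let $\mathcal S$ denote the lines currently held, including a line that is being offered to a queue.

**Algorithm 1** (offering a line $x$ to $Q_i$).

- **Step 1.** If $x-x'\in\gamma\operatorname{aco}\mathcal S$ for some $x'\in Q_i$, delete $x$ and stop.
- **Step 2.** Otherwise append $x$ to $Q_i$. If $Q_i$ now has $P+1$ members, remove its oldest member and offer it to $Q_{i+1}$.

**Algorithm 2** (recording, on receipt of $\psi(k)$).

- **Step 1.** Update the stored matrices.
- **Step 2.** Let $H(k)$ be a convex combination of the $\Omega_\ell(k)$ with maximal determinant on the sum of their ranges. If they all vanish, let $H(k)=0$.
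- **Step 3.** Choose a maximal subset of $\mathcal A(H(k))$ whose pairwise distances exceed $1/2$ in the gauge of $\operatorname{aco}\mathcal A(H(k))$. Offer its members to $Q_0$, one at a time.
- **Step 4.** Represent $H(k)$ and each stored matrix as a convex combination of at most $d^2$ products $\psi(j)\psi^T(j)$. Attach the samples representing $H(k)$ to each line created at this step. Let $Z(k)$ consist of the samples that represent a stored matrix or are attached to a held line.

The set in Step 3 is finite by Lemma 2 below. Step 4 applies Carathéodory's theorem in the space of symmetric matrices, using $d(d+1)/2+1\le d^2$. Each matrix is a convex combination of previously stored matrices and $\psi(k)\psi^T(k)$. Therefore $Z(k)\subset Z(k-1)\cup\{k\}$.

### 3.2 Indirect adaptive controller

The estimate is a minimax fit to the stack:
$$\hat\theta(k)\in\arg\min\Big\{\max_{j\in Z(k-1)}|y(j+1)-\vartheta^T\phi(j)|\ :\ |\vartheta_g^T\phi_g(k)|\ge\underline g\Big\}, \tag{5}$$
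where an empty maximum is zero. This amounts to two linear programs, and $\theta$ is feasible for one of them.

Let $y_m$ be a bounded target trajectory, $e=y-y_m$ and $|\gamma_e|<1$. We use the certainty-equivalence law
$$u(k)=\frac{\gamma_ee(k)-\hat\theta_f^T(k)\phi_f(k)+y_m(k+1)}{\hat\theta_g^T(k)\phi_g(k)}. \tag{6}$$
With $\tilde\theta=\hat\theta-\theta$, substitution gives
$$e(k+1)=\gamma_ee(k)-q(k+1),\qquad q(k+1)=\tilde\theta^T(k)\phi(k)-w(k). \tag{7}$$

## 4 Stability Analysis

The analysis has four parts.

a) The queues retain all offered lines up to a factor of two.

b) If these lines are small in a direction $a$, then $a^T\psi$ is close to an exponential sum on every time window.

c) Such a sequence cannot have a large peak that is invisible from both ends of the record.

d) The resulting bound (2) yields the closed-loop estimates.

### 4.1 Trajectory-independent bound for CL

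**Lemma 1.** Let $1\le L\le k+1$. The average of $\psi\psi^T$ over the last $L$ steps of $[0,k]$ is at most $8\Omega_\ell(k)$ for some $\ell$. Its average over the first $L$ steps is at most twice a stored matrix. Moreover, for every $H'\succ H(k)$,
$$\|H'^{-1/2}\psi\|_{k,L}^2\le8d. \tag{8}$$

*Proof.* Take $T=2^\ell\in[2L,4L)$. By (4), each of the last $L$ samples has weight at least $T^{-1}(1-1/T)^L\ge1/(8L)$ in $\Omega_\ell(k)$. The first $L$ steps lie in an initial interval of length at most $2L$ that either has dyadic length or is the whole record.

Optimality in Step 2 shows that the range of $H(k)$ contains that of every $\Omega_\ell(k)$. Differentiating the log-determinant towards $\Omega_\ell(k)$ gives $\operatorname{tr}(H(k)^+\Omega_\ell(k))\le d$, the Kiefer–Wolfowitz condition [13]. Since $x^TH'^{-1}x\le x^TH(k)^+x$ on that range, (8) follows. ∎

**Lemma 2.** Let $K\subset\mathbb C^d$ be compact and absolutely convex. A set of spectral lines in $K$ whose pairwise $K$-distances exceed $\delta$ has at most $P(\delta)$ members.

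*Proof.* It suffices to treat a finite set. After adding a small ball to $K$, we may assume that $K$ has interior. John's theorem gives an invertible complex matrix $T$ such that $TK$ lies between the Euclidean balls of radii $1$ and $\sqrt d$. The images of the lines then have norm at most $\sqrt d$ and are more than $\delta$ apart.

Let $\Pi(z)=B(B^*B)^{-1}B^*$, with $B=TV(z)$, be the orthogonal projector onto the range of $TV(z)$. By the adjugate formula, its entries are ratios of trigonometric polynomials of degree at most $mn$, with a positive denominator. The real and imaginary parts of an entry lie in $[-1,1]$. Unless constant, they take each value at most $2mn$ times, so each has total variation at most $4mn$. Thus the curve $\Pi$ has length at most $8d^3$ in operator norm.

Divide the circle into at most $1+32d^{7/2}/\delta$ arcs on which $\Pi$ varies by at most $\delta/(4\sqrt d)$. On each arc, project the images onto one fixed range of $\Pi$. They move by at most $\delta/4$, so they remain more than $\delta/2$ apart, in a ball of radius $\sqrt d$ in $\mathbb R^{2m}$. Comparing volumes allows at most $(1+4\sqrt d/\delta)^{2m}$ of them. ∎

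**Lemma 3.** No line is ever offered to $Q_r$, and every line offered so far lies in $2\operatorname{aco}\mathcal S$.

*Proof.* Number the offers, to all queues, by $\tau$. Let $K_\tau$ be the absolutely convex hull of all lines offered up to and including $\tau$. Its gauge $\|\cdot\|_\tau$ is non-increasing in $\tau$.

Consider the process up to a first offer to $Q_r$, if there is one. Link each deleted line $x$ to the line $x'$ that caused its deletion. The line $x'$ can itself be deleted only at a higher queue. Hence at most $r$ links lead from any line to a held one, and each link lies in $\gamma K_\tau$. Therefore $K_\tau\subset\operatorname{aco}\mathcal S+\frac12K_\tau$, and comparing support functions gives $K_\tau\subset2\operatorname{aco}\mathcal S$. In particular, a line appended at offer $\tau$ is at $\|\cdot\|_\tau$-distance greater than $\gamma/2$ from the other members of its queue.

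Suppose that $x_r$ is offered to $Q_r$ at $\tau_r$. We define $x_i$, $b_i$ and $\tau_i$ for $i=r-1,\ldots,0$. The line $x_{i+1}$, offered to $Q_{i+1}$ at $\tau_{i+1}$, was the oldest of $P+1$ members of $Q_i$. By Lemma 2, two of these members have a difference $b_i$ with $\|b_i\|_{\tau_{i+1}}\le\gamma/(4r)$. Let $x_i$ be the younger of the two, appended to $Q_i$ at $\tau_i\le\tau_{i+1}$. Then $\|b_i\|_{\tau_i}>\gamma/2$.

The queues preserve the order of creation, so all these lines were created no later than $x_0$. Hence $\|b_i\|_{\tau_0}\le2$, and the $2^r$ subset sums of the $b_i$ lie in $2rK_{\tau_0}$. If $i$ is the largest index at which two subsets differ, the difference $b$ of their sums satisfies
$$\|b\|_{\tau_0}\ge\|b\|_{\tau_i}>\frac\gamma2-r\,\frac{\gamma}{4r}=\frac\gamma4 .$$
Comparing volumes in real dimension at most $2d$ gives $2^r\le(1+32r^2)^{2d}$. This contradicts the choice of $r$. ∎

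The next lemma is a form of the known comparison between the impulse response of a filter and the trace norm of its Hankel operator [14,15].

**Lemma 4.** Let $G=\nu/\Delta$ be a row vector of rational functions, where $\Delta$ is a scalar polynomial of degree $D\ge1$ and $\deg\nu\le D$. Suppose that $\Delta$ has no zero at the origin or on the unit circle. On the circle, let $G=\sum_{j\in\mathbb Z}G_jz^j$ and $\|G\|\le\lambda$. Then each of $(G_j)_{j\ge1}$ and $(G_j)_{j\le-1}$ extends to a sequence on $\mathbb Z$ annihilated by $\Delta(z)$, and
$$\sum_{T\text{ dyadic}}T\sup_{j\ge T}\|G_j\|\le18D\lambda. \tag{9}$$

*Proof.* The first claim follows by expanding the partial fractions of $G$. It implies that the Hankel operator $(G_{i+j})_{i\ge1,j\ge0}$ has rank at most $D$. This operator is a compression of convolution by $G$, so its norm is at most $\lambda$ and its trace norm is at most $D\lambda$. Pairing with a partial isometry shows that the norms of blocks in distinct rows and distinct columns sum to at most the trace norm.

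For dyadic $T$, let $j_T$ maximize $\|G_j\|$ on $[T,2T)$. For $T\ge2$, select the blocks at $(i,j_T-i)$ with $T/4<i\le T/2$. There are at least $T/4$ of them, and their columns lie in $[T/2,2T)$. Treating even and odd $\log_2T$ separately gives $\sum_{T\ge2}T\|G_{j_T}\|\le8D\lambda$. Also $\|G_1\|\le\lambda$. The left side of (9) is at most $2\sum_TT\|G_{j_T}\|$. ∎

The lag structure enters only through the following lemma. It provides a single exponential sum for all windows that end at $t$.

**Lemma 5.** Let $a\in\mathbb R^d$, $\rho(j)=a^T\psi(j)$ and $\lambda>\Lambda_{H(t)}(a)$. There is an exponential sum $E$ of order $D=2mn$ such that
$$\|\rho-E\|_{t,L}\le Cd^{3/2}\lambda\qquad(1\le L\le t+1).$$

*Proof.* The spectral lines form a closed set, so $H\mapsto\Lambda_H(a)$ is upper semicontinuous. Choose a real $H'\succ H(t)$ with $\Lambda_{H'}(a)\le\lambda$. We may choose it so that the upper right $m\times m$ block of $H'^{-1}$ is invertible, because this property is generic. Put
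$$B(z)=H'^{-1/2}V(z),\qquad\Phi(z)=B^T(1/z)B(z),\qquad G(z)=a^TV(z)\Phi^{-1}(z)B^T(1/z).$$
On the circle, $\Phi\succ0$; its inverse is Capon's spectral estimate [16] for $H'$. A line $V(z)c$ belongs to $\mathcal A(H')$ exactly when $c^*\Phi(z)c\le1$. Hence
$$\|G(z)\|^2=a^TV\Phi^{-1}V^*a=\max_{c^*\Phi c\le1}|a^TVc|^2\le\lambda^2.$$
By the choice of $H'$, the polynomial $\Delta=z^{mn}\det\Phi$ has degree $D$ and $\Delta(0)\neq0$. The adjugate formula shows that $\Delta G$ is a polynomial of degree at most $D$. Thus Lemma 4 applies.

For this proof, set $\xi=0$ outside $[-n,t]$ and let $R=B(z)\xi$. Since $GB=a^TV$, we have $\rho=G*R$ on $[0,t]$. Write $R=R^{\rm in}+R^{\rm out}$, where $R^{\rm in}$ is the restriction of $R$ to $[0,t]$.

The sequence $R^{\rm out}$ has finite support. Its terms at negative times act on $[0,t]$ only through $(G_j)_{j\ge1}$. Its terms after $t$ act only through $(G_j)_{j\le-1}$. By Lemma 4, $G*R^{\rm out}$ therefore agrees on $[0,t]$ with a sequence $E$ annihilated by $\Delta$. Consequently, $\rho-E=G*R^{\rm in}$ there.

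By (8), $\|R^{\rm in}\|_{t,L}\le\sqrt{8d}$ for all $L\ge1$. It suffices to estimate $\|G*R^{\rm in}\|_{t,L}$ for dyadic $L$. By Parseval's identity, the last $2L$ terms of $R^{\rm in}$ contribute at most $4\sqrt d\,\lambda$.

Group the other terms by $2T\le t-j<4T$, for $T=L,2L,\ldots$. The norms in one group sum to at most $4T\sqrt{8d}$, and the group precedes the window by at least $T$ steps. At each point of the window, these groups together contribute at most
$$4\sqrt{8d}\sum_TT\sup_{j\ge T}\|G_j\|\le Cd^{3/2}\lambda .\qquad∎$$

For $\delta=1$, the next lemma is a discrete form of the inequality of Borwein and Erdélyi for shift-invariant spaces [17]. We need a version in which future values have little weight.

**Lemma 6.** If $E$ is an exponential sum of order $D$, $L\ge1$ and $0<\delta\le1$, then
$$|E(s)|^2\le D\log(1+\delta^{-2})\big(2\|E\|_{s,L}^2+\delta^2\|E\|_{s+L,L}^2\big). \tag{10}$$
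In particular, $|E(s)|\le2\sqrt D\,\|E\|_{s+L,2L}$.

*Proof.* Assume $E\ne0$. Restrict the span of the shifts of $E$ to $\{1,\ldots,L\}$ and choose an orthonormal basis of this space, whose dimension is at most $D$. Its evaluation vectors satisfy $\sum_jv_jv_j^*=I$. Put $A_i=\delta^2I+\sum_{j\le i}v_jv_j^*$. Then
$$v_i^*A_i^{-1}v_i=1-\frac{\det A_{i-1}}{\det A_i}\le\log\frac{\det A_i}{\det A_{i-1}}.$$
Summing shows that $v_i^*A_i^{-1}v_i\le DL^{-1}\log(1+\delta^{-2})$ for some $i$. By Cauchy–Schwarz, every $E'$ in the span satisfies
$$|E'(i)|^2\le\frac{D\log(1+\delta^{-2})}{L}\Big(\sum_{j=1}^i|E'(j)|^2+\delta^2\sum_{j=1}^L|E'(j)|^2\Big).$$
Take $E'(j)=E(j-i+s)$. ∎

**Lemma 7.** Let $\rho$ be a scalar sequence on $[0,k]$ and $D\ge1$. Suppose that for each $t\in[0,k]$ there is an exponential sum $E_t$ of order $D$ with
$$\|\rho-E_t\|_{t,L}\le\varepsilon\qquad(1\le L\le t+1).$$
Let $\beta$ be the largest root-mean-square value of $\rho$ on an interval $[0,j]$ or $[j,k]$. Then
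$$\max_{0\le j\le k}|\rho(j)|\le C\big(D^{5/2}\varepsilon+D^{1/2}\beta\big).$$

*Proof.* Let $F=|\rho(s)|$ be the maximum. We may assume that $\varepsilon\le F$. We may also assume that $s<k$, since otherwise $F\le\beta$.

*1) Passing from one scale to the next.* Let $L_*$ be the largest dyadic number not exceeding $\min\{s+1,k-s\}$. For dyadic $L\le L_*$, put $c_L=E_{s+L}(s)$. Then
$$|c_1-\rho(s)|\le\sqrt2\,\varepsilon,\qquad|c_{2L}-c_L|\le C\sqrt D\,\varepsilon,\qquad|c_{L_*}|\le C\sqrt D\,(\beta+\varepsilon). \tag{11}$$
The first bound is immediate. The second, for $2L\le L_*$, follows from Lemma 6, because $\|E_{s+2L}-E_{s+L}\|_{s+L,2L}\le(1+\sqrt2)\varepsilon$. The third also follows from Lemma 6, because $(s-L_*,s+L_*]$ lies in an initial or final interval of length at most $3L_*$.

Summing (11) over the scales, as in Campanato's regularity argument, would cost a factor $\log k$. We avoid this by showing that all but $O(D^2)$ of the $c_L$ lie near one of $D+1$ numbers.

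*2) Good scales.* Let $E=E_s$, with modes $\lambda_1,\ldots,\lambda_D$. Note that $\|E\|_{s,L}\le2F$ for $L\le s+1$. Let $M=2^{bD}$, where the absolute integer $b$ is chosen at the end. Until then, the constants $C$ do not depend on $b$.

Call a dyadic $L\le L_*$ *good* if $M\le L$, $DL\le s+1$, and each mode satisfies
$$|\lambda_l|^L\le2\quad\text{(slow)}\qquad\text{or}\qquad|\lambda_l|^{L/M}\ge8\quad\text{(fast)}.$$
Each mode excludes at most $bD+2$ scales. Hence at most $CbD^2$ scales are not good.

For a good $L$, split $E=E^0+E^+$ into its slow and fast modes. The split is determined by a threshold on $|\lambda_l|$. As $L$ varies, $E^0(s)$ therefore takes at most $D+1$ values.

*3) The fast part is small in the past.* Put $h=L/M$ and $X_i=(E(s-ih-j))_{0\le j<h}\in\mathbb C^h$. The generating function of these blocks is
$$\sum_{i\ge0}X_i\zeta^i=\frac{Y(\zeta)}{\chi(\zeta)},\qquad\chi(\zeta)=\prod_l(1-\lambda_l^{-h}\zeta),$$
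where $Y$ is the part of $\chi(\zeta)\sum_{i<D}X_i\zeta^i$ of degree less than $D$.

Each number $x_l=4|\lambda_l|^{-h}$ is at least $2$ or at most $1/2$. Thus, on $|\zeta|=4$,
$$\Big\|\frac Y\chi\Big\|\le\prod_l\frac{1+x_l}{|1-x_l|}\cdot4^D\max_{i<D}\|X_i\|\le12^D\cdot2F\sqrt{Dh}.$$
The generating function of $E^0$ is strictly proper with poles in $|\zeta|\le2$. It contributes only negative powers to the Laurent series on this circle. That of $E^+$ is analytic in $|\zeta|<8$. By Cauchy's estimate, the $i$th block of $E^+$ has norm at most $4^{-i}12^D\cdot2F\sqrt{Dh}$. Summing the squares gives
$$\|E^+\|_{s,L'}\le\eta F\quad(L'\ge L),\qquad\eta=3\cdot12^D\sqrt{D/M}. \tag{12}$$
We require $b$ to be large enough that $\eta\le1$.

*4) The slow part determines $c_L$.* By (12), $\|E^0\|_{s,DL}\le3F$. The operator $\prod_{\rm slow}(1-\lambda_l^Lz^L)$ annihilates $E^0$, and its coefficients have absolute sum at most $3^D$. Hence
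$$\|E^0\|_{s+L,L}\le3^{D+1}\sqrt D\,F.$$
The sequence $E'=E_{s+L}-E^0$ has order $2D$ and satisfies
$$\|E'\|_{s,L}\le(1+\sqrt2)\varepsilon+\eta F,\qquad M^{-1}\|E'\|_{s+L,L}\le C\eta F.$$
Applying (10) with $\delta=1/M$ yields
$$|c_L-E^0(s)|\le C\sqrt b\,D(\varepsilon+\eta F). \tag{13}$$

*5) Conclusion.* The numbers $c_L$ are covered by $D+1$ discs with the radius in (13) and by $CbD^2$ single points. Starting from $c_1$, jump to the last term of the sequence that lies in the current covering set, advance by one scale, and repeat. No set is used twice. By (11) and (13),
$$F\le CbD^{5/2}\varepsilon+C\sqrt D\,\beta+C\sqrt b\,D^2\eta F.$$
Since $\eta=3\sqrt D\,(12\cdot2^{-b/2})^D$, one absolute choice of $b$ makes the last coefficient at most $1/2$ for all $D\ge1$. ∎

**Theorem 1.** For every real signal $\xi$ and every $k\ge0$, Algorithm 2 applied to the lagged samples (1) satisfies
$$|Z(k)|\le d^2\big(rP+2\log_2(k+1)+3\big)=d^{O(m)}+2d^2\log_2(k+1).$$
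Its loss is at most $\Gamma=Cd^4$.

*Proof.* The size bound follows from Lemma 3 and Step 4.

Fix $a$ and let $N=\max_{j\in Z(k)}|a^T\psi(j)|$. By Step 4, every stored matrix satisfies $a^T\Omega a\le N^2$. Every held line $x$, created at some step $t$, satisfies $|a^Tx|^2\le a^TH(t)a\le N^2$. By Lemma 3, every line ever offered satisfies $|a^Tx|\le2N$. Maximality in Step 3 then gives
$$\Lambda_{H(t)}(a)\le2N+\tfrac12\Lambda_{H(t)}(a),$$
so $\Lambda_{H(t)}(a)\le4N$ for all $t\le k$.

Take any $\lambda>4N$. By Lemma 5, $\rho=a^T\psi$ satisfies the hypothesis of Lemma 7 with $D=2mn<2d$ and $\varepsilon=Cd^{3/2}\lambda$. Lemma 1 gives $\beta\le\sqrt8\,N$. Apply Lemma 7 and let $\lambda$ decrease to $4N$. ∎

**Remark 2.** The rule also stores its weights, matrices and lines. Its total memory is $d^{O(m)}+O(d^3\log(k+1))$ real numbers. It never uses a discarded sample.

### 4.2 Boundedness of the closed-loop signals

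**Lemma 8.** Under Assumptions 1–3, the estimate (5) satisfies, for any input,
$$|\tilde\theta^T(k)\phi(j)|\le(\Gamma+1)W\qquad(0\le j<k). \tag{14}$$
If Assumption 4 also holds and the input is (6), then $\phi$, $y$ and $u$ are bounded.

*Proof.* Since $\theta$ is feasible in (5), the residuals of $\hat\theta(k)$ on the stack are at most $W$ in magnitude. By Assumption 1, these residuals have the form $a^T\psi(j)$. Theorem 1 bounds them by $\Gamma W$ for all $j<k$, which gives (14).

The span of all regressors is attained by finitely many of them. By (14), the projection of $\tilde\theta(k)$ onto this span is bounded by some $c_0$.

Put $\bar q(k)=\max_{j\le k}|q(j+1)|$. Equation (7) and Assumption 4 give $\|\phi(k)\|\le c_3+c_4\bar q(k)$. Suppose that $\bar q$ is unbounded, and choose increasing $k_i$ with $|q(k_i+1)|=\bar q(k_i)\to\infty$. Since $|q(k+1)|\le c_0\|\phi(k)\|+W$, we have $\|\phi(k_i)\|\to\infty$. The unit vectors $v_i=\phi(k_i)/\|\phi(k_i)\|$ then satisfy $\liminf|\tilde\theta^T(k_i)v_i|>0$.

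Pass to a subsequence on which $v_i$ converges. By (14),
$$|\tilde\theta^T(k_i)v_i|\le\frac{(\Gamma+1)W}{\|\phi(k_{i-1})\|}+c_0\|v_i-v_{i-1}\|\to0,$$
a contradiction. Hence $q$, $y$ and $\phi$ are bounded. So is $gu$, and Assumption 3 then bounds $u$. ∎

### 4.3 Proof of ultimate boundedness

**Theorem 2.** Let Assumptions 1–4 hold, let $y_m$ be bounded, and let $\Gamma=Cd^4$ be as in Theorem 1. For every initial state, the controller (5)–(6) has the following properties.

(a) *Without disturbance.* The error $q(k+1)$ is nonzero at no more than $\dim\theta$ steps. After the last of them, $e(k+1)=\gamma_ee(k)$. Also, $\hat\theta(k)=\theta$ whenever $\sigma(k)>0$.

(b) *With disturbance.* The input and output are bounded, and
$$\|\tilde\theta(k)\|\le\frac{(\Gamma+1)W}{\sigma(k)}\quad\text{whenever }\sigma(k)>0,\qquad\limsup_{k\to\infty}|e(k)|\le\frac{(\Gamma+2)W}{1-|\gamma_e|}.$$
The parameter bound is non-increasing in $k$. It holds for every input and does not need Assumption 4.

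*Proof.* The parameter bound follows from (14) and the definition of $\sigma(k)$. If $W=0$, then (14) gives $q(k+1)=0$ unless $\phi(k)$ enlarges the span of the earlier regressors. This proves (a).

By Lemma 8, $\phi$ is bounded, so $\min_{j<k}\|\phi(k)-\phi(j)\|\to0$. By (14),
$$|q(k+1)|\le(\Gamma+2)W+c_0\min_{j<k}\|\phi(k)-\phi(j)\|.$$
The tracking bound follows from (7). ∎

**Remark 3.** The ultimate bound is uniform, but we do not claim that the time to reach it is uniform. If only tracking matters, sharper asymptotic bounds are available by polyhedral estimation [18]. The additional content here is (14): every estimate fits the entire past, at every step, with a prescribed memory.

## 5 Examples and Limitations

We examine three cases analytically; no simulations are reported. They serve only to place Theorem 1, and no novelty is claimed for them. Cases (B) and (C) use nearly orthogonal vectors, as in the streaming lower bounds of [19].

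**(A) Forgetting alone.** Let $\phi(k)=[u(k-1),u(k)]^T$. Let an initial segment contain $[1,0]^T$ and $[0,1]^T$, so that $\sigma\ge1/\sqrt2$. Afterwards apply
$$u(k)=1+\epsilon(-1)^k,\qquad w(k)=W(-1)^k .$$
The later data are PE, and they are disturbance-free for the parameter $\theta+\frac W{2\epsilon}[-1,1]^T$. Any estimator that converges on such data regardless of its past therefore has limiting error $W/(\sqrt2\epsilon)$. This is unbounded as $\epsilon\to0$. The error of (5) stays below $\sqrt2(\Gamma+1)W$.

**(B) Dependence on the order.** *Even for $m=1$, every stack of at most $p\ge1$ samples has loss at least $\frac12\sqrt{d/\log(p+1)}$ on some signal.*

Take independent random signs $\xi(-n),\ldots,\xi(p)$. For $i\ne j$, the product $\psi^T(i)\psi(j)$ is a sum of $d$ independent signs, because each successive term contains a new sign. By Hoeffding's inequality and a union bound, some realization has
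$$|\psi^T(i)\psi(j)|\le2\sqrt{d\log(p+1)}\qquad(0\le i<j\le p).$$
One of these $p+1$ samples is not held. Taking it as $a$ in (2) proves the claim. Thus a loss independent of the order requires exponentially many samples.

**(C) No lag structure.** *Let $b=\lceil64\log(p+1)\rceil$. For every deterministic rule that holds at most $p$ samples, there are $(p+1)^L$ unstructured vectors in dimension $1+Lb$ on which its loss is at least $2^L$.*

We construct by induction an adversary that uses finitely many possible vectors and works from any state of the rule. It ends by naming $a$ such that $|a^Tx|$ has maximum $1$ over the vectors it presented, and is at most $2^{-L}$ on those still held. For $L=0$, it presents the number $1$ and names $a=1$.

For the inductive step, (B) provides unit vectors $v_0,\ldots,v_p\in\mathbb R^b$ with $|v_i^Tv_j|\le1/4$ for $i\ne j$. Let $S_0=0$ and let $R$ be large. In round $i=0,\ldots,p$, run the previous adversary, presenting $R^i(-S_ix,x)$ in place of $x$. When it names $a_i$, set $S_{i+1}=S_i+R^{-i}v_ia_i^T$.

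At the end, no vector is held from some round $l$. On a vector of round $i$, the test vector $a=(v_l,S_{p+1}^Tv_l)$ takes the value
$$R^iv_l^T(S_{p+1}-S_i)x=(v_l^Tv_i)(a_i^Tx)+O(1/R).$$
Its magnitude reaches $1-O(1/R)$ in round $l$, and is at most $2^{-L}/4+O(1/R)$ on the held vectors. Taking $R$ large and rescaling $a$ completes the induction.

This sequence has length $e^{O(d)}$. Without lag structure, a deterministic stack of size polynomial in $d$ and $\log k$ therefore loses $e^{\Omega(d/\log d)}$. With lag structure and fixed $m$, Theorem 1 gives $O(d^4)$.

## 6 Conclusion

For regressors built from the lags of a fixed number of signals, a history stack of size polynomial in the order and logarithmic in time represents the complete record up to a polynomial factor. Neither the size nor the factor depends on the trajectory. Under Assumptions 1–4, this gives a non-increasing parameter error bound after finite excitation and a uniform ultimate tracking bound, without PE or a known disturbance bound. Of the two kinds of independence sought in [6], independence of the trajectory is attainable in this sense. A loss independent of the order requires an exponentially large stack.

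We have not shown that the term $\log k$ can be removed from the memory. The best exponent of $d$ in the loss lies between $1/2$ and $4$.
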